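\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Nonlinear Dimensionality Reduction in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson-Lindenstrauss lemma embeds $n$ points of $\R^d$ into $m=O(\eps^{-2}\lg n)$ dimensions with distortion $1+\eps$. For sparse inputs, the standard tool is a sparse matrix, which spends $O(\eps^{-1}\lg n)$ operations on every non-zero. H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn studied whether $\lg n$ can give way to $\lg d$ when $d\ll n$. They found that sparse matrices can save a factor $\lg(1/\eps)$ and no more.

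We show that for fixed $\eps$, nonlinear maps are much faster. We construct an oblivious embedding of optimal dimension that maps any $x\in\R^d$ in expected time $O(\|x\|_0\lg d\lg\lg n)+\mathrm{poly}(m)$. We also prove that every algebraic algorithm with such an additive term needs $\Omega(\lg d/\lg\lg n)$ operations per non-zero. Up to $\lg\lg n$ factors, the cost of a non-zero is therefore $\lg d$ and not $\lg n$.

If a small additive error is allowed, as it is when preserving inner products, even the $\lg d$ disappears. We then obtain time $O(\|x\|_0)+2^{O(1/\sqrt\eps)}\,\mathrm{polylog}\,n$, where the leading constant does not depend on $n$, $d$ or $\eps$. The threshold $2^{\Theta(1/\sqrt\eps)}$ is necessary for embeddings of this type.
\end{abstract}

\section{Introduction}
Many algorithms for high-dimensional data begin by mapping the data to a space of low dimension. Call $f:\R^d\to\R^m$ an \emph{$\eps$-embedding} of a set $X\subset\R^d$ if
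\[
\forall x,y\in X:\quad \|f(x)-f(y)\|^2\in(1\pm\eps)\|x-y\|^2 ,
\]
where $\|\cdot\|$ is the Euclidean norm. Johnson and Lindenstrauss~\cite{JL84} showed that $m=O(\eps^{-2}\lg n)$ suffices when $|X|=n$. Their map is \emph{oblivious}, meaning that it is drawn from a distribution that does not depend on $X$. The optimal dimension is now known for all parameters~\cite{LN17,Jain26}. The optimal time for evaluating $f$ is not.

Two families of fast embeddings are in use. The first, started by Ailon and Chazelle~\cite{AC09}, uses Fourier-type transforms and takes time nearly linear in $d$ \cite{AL09,KW11}. This is wasteful when the number $\|x\|_0$ of non-zeros of $x$ is far below $d$, as it is for text or click data. The second family uses a matrix with $s$ non-zeros per column and takes time $O(s\|x\|_0)$ \cite{WDLSA09,DKS10,KN14}. Kane and Nelson~\cite{KN14} achieved $s=O(\eps^{-1}\lg n)$. Nelson and Nguyen~\cite{NN13} showed that at the optimal dimension, the standard basis of $\R^n$ forces $s=\Omega(\eps^{-1}\lg n/\lg(1/\eps))$.

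H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn~\cite{HKLNS23} pointed out that this instance needs $d\ge n$, while many data sets have far more points than features. They raised the prospect of bounds that depend on $\lg d$ instead of $\lg n$, and proved
\[
s=O\left(\eps^{-1}\left(\lg n/\lg(1/\eps)+\lg^{2/3}n\,\lg^{1/3}d\right)\right).
\]
They also proved that $s=\Omega(\eps^{-1}\lg n/\lg(m/\lg n))$ is necessary even for $d\ll n$, as long as $m\le(\eps d/\lg n)^{1-o(1)}$. For fixed $\eps$, a sparse matrix of optimal dimension thus costs $\Theta(\lg n)$ per non-zero. Embedding first into $\mathrm{poly}(m)$ dimensions and finishing with a dense matrix still costs $\Omega(\lg n/\lg\lg n)$. The recent progress on sparse subspace embeddings~\cite{Tik26,Hei26} does not affect these bounds.

\paragraph{Dropping Linearity.}
All of these lower bounds concern matrices. An algorithm that only reads distances or inner products of the embedded points, as in nearest neighbor search or clustering, has no need for $f$ to be linear. Nonlinear maps are known to be of no help for the target dimension~\cite{LN17,Jain26}. We show that they help a great deal for the embedding time.

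\subsection{Main Results}
Vectors are given as lists of their non-zeros. We count arithmetic operations and comparisons on reals, together with the usual operations on indices. As in the bound $O(s\|x\|_0)$, we do not charge for sampling the map.

Our first result removes the factor $\lg n$ from the cost of a non-zero. It makes no assumption on the input, and one map serves vectors of all sparsities.

\begin{theorem}\label{thm:upper}
Let $0<\eps<1/2$ and $2\le d\le n$. There is a distribution over maps $f:\R^d\to\R^m$ with $m=O(\eps^{-2}\lg n)$ such that for every set $X$ of $n$ points, $f$ is an $\eps$-embedding of $X$ with probability at least $1-1/n$. For every $x\in\R^d$, the vector $f(x)$ can be computed in expected time
\[
2^{O(1/\sqrt\eps)}\cdot\lg d\cdot\left(\|x\|_0\lg m+m^3\right).
\]
If the target dimension is raised to $m'=O(m\lg^4d)$, the expected time is $2^{O(1/\sqrt\eps)}(\|x\|_0+m')\lg^2d$.
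\end{theorem}

For fixed $\eps$, a non-zero costs $O(\lg d\lg\lg n)$, which improves the dependence on $n$ exponentially. The second bound is within $O(\lg^2d)$ of the time needed to read the input and write the output, even when $\lg n$ is polynomial in $d$.

Our second result shows that $\lg d$ is essentially the right cost. It applies to all \emph{algebraic algorithms}. These may use $+,-,\times,/$, comparisons, arbitrary real constants and randomness, and may do any computation on the support of $x$ for free. The formal definition is in Section~\ref{sec:lower}. All the embeddings discussed above, including ours, are of this kind.

\begin{theorem}\label{thm:lower}
Let $d\le n$ be sufficiently large and let $1\le k\le\sqrt d$. Suppose that a randomized algebraic algorithm computes a map $f:\R^d\to\R^m$, and that for every set $X$ of at most $n$ points, with probability at least $1/2$,
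\begin{equation}\label{eq:weak}
\forall x,y\in X:\quad\tfrac12\|x-y\|\le\|f(x)-f(y)\|\le2\|x-y\|.
\end{equation}
Then its expected cost on some $x$ with $\|x\|_0=k$ is $\Omega(k\lg d/\lg(km))$.
\end{theorem}

Take $k$ to be a large power of $m$. It follows that a running time of $\alpha\|x\|_0+\mathrm{poly}(m)$ requires $\alpha=\Omega(\lg d/\lg m)$, unless $d$ is itself polynomial in $m$. For fixed $\eps$, the cost per non-zero in Theorem~\ref{thm:upper} is thus optimal up to a factor $O((\lg\lg n)^2)$.

\paragraph{Constant Time per Non-Zero.}
The hard instances for Theorem~\ref{thm:lower} contain points that are extremely close together compared to their norms. If such pairs need not be resolved, then the cost per non-zero drops to an absolute constant. This holds for every $d$, including $d\ge n$.

\begin{theorem}\label{thm:constant}
Let $0<\eps,\delta<1/2$ and $n\ge2$. There is a distribution over maps $f:\R^d\to\R^m$ with $m=O(\eps^{-2}\lg n)$, computable in worst-case time
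\[
O(\|x\|_0)+2^{O(1/\sqrt\eps)}(\delta^{-1}\lg n)^3,
\]
such that for every set $X$ of $n$ points, with probability at least $1-1/n$,
\[
\forall x,y\in X:\quad\big|\,\|f(x)-f(y)\|-\|x-y\|\,\big|\le\eps\|x-y\|+\delta(\|x\|+\|y\|).
\]
Moreover, $f(tx)=tf(x)$ for all $t\in\R$.
\end{theorem}

Applying the theorem with $\delta=\eps$ to the normalized points and the origin shows that all inner products are preserved to within $O(\eps)\|x\|\|y\|$. We also obtain a true $O(\eps)$-embedding of any set whose distances are at least a $1/\mathrm{polylog}\,n$ fraction of the norms involved. In both cases, for fixed $\eps$, the whole data set is embedded in time $O(\sum_{x\in X}\|x\|_0)+n\,\mathrm{polylog}\,n$.

The map in Theorem~\ref{thm:constant} behaves like a sparse matrix whose columns depend on the sizes of the entries. Let $x^*$ be the sorted list of the magnitudes of the entries of $x$. We call $f$ \emph{magnitude-adaptive} if
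\[
f(x)=\sum_{j\in\supp(x)}x_j\,a(j,|x_j|,x^*)
\]
for some vectors $a(\cdot,\cdot,\cdot)\in\R^m$. Its \emph{work} on $x$ is $\sum_{j\in\supp(x)}\|a(j,|x_j|,x^*)\|_0$. Our last result shows that such maps obey a sparsity lower bound of Nelson-Nguyen type until $\|x\|_0$ is exponential in $1/\sqrt\eps$. This holds even for well-separated points that are known in advance.

\begin{theorem}\label{thm:threshold}
There is a constant $c_0>0$ such that the following holds. Let $d$ be a sufficiently large power of two, $d^{-1/4}\le\eps\le c_0$ and $m\le d^{1/4}$. Let $k\le\min\{d,2^{c_0/\sqrt\eps}\}$ be a power of two. There is a set $X\subset\R^d$, consisting of the origin and $d(1+\lg k)$ unit vectors at pairwise distance at least $3/4$, such that every magnitude-adaptive $\eps$-embedding of $X$ into $\R^m$ has work $\Omega(k\eps^{-1}\lg d/\lg m)$ on some $x\in X$ with $\|x\|_0=k$.
\end{theorem}

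Our upper bounds are meant for constant or slowly decreasing $\eps$. The factor $2^{O(1/\sqrt\eps)}$ is $(\lg n)^{o(1)}$ when $\eps=\omega(1/(\lg\lg n)^2)$. We do not know whether it is necessary in Theorem~\ref{thm:upper}, whose map is not magnitude-adaptive. Being nonlinear, our maps also do not replace sparse matrices in turnstile streams or in regression.

\paragraph{Related Work.}
Nonlinear embeddings have been used for other purposes, such as snowflaked distances~\cite{GK15}, terminal embeddings~\cite{MMMR18}, and non-negative sparse vectors in $\ell_p$~\cite{SWZ25}. Our main tool rotates each coordinate by an angle that varies logarithmically. This device goes back to John~\cite{John61} and to Kalton and Peck~\cite{KP79}. Kalton~\cite{Kal88} studied a variant based on ranks, and logarithmic spirals also appear in~\cite{MMMR18}. To our knowledge, it has not been used before to reduce embedding time.

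\section{Technical Overview}
We first describe the tool behind both upper bounds, and then outline the proofs.

\paragraph{Splitting a Vector Smoothly.}
The analysis in~\cite{HKLNS23} splits a vector into a head, which has few entries, and a tail, which has only small entries. Each part is easy to embed, for a different reason. There, the split is made only in the proof and is applied to differences $x-y$. We let the algorithm split $x$ itself and embed the two parts by different methods.

A hard threshold cannot work, since a coordinate may be in the head of $x$ and in the tail of a nearby $y$. Instead, as a coordinate sinks in the sorted order, we rotate it slowly out of one copy of $\R^d$ and into the next. Rotating at speed $\kappa$ on a logarithmic scale changes squared distances by a factor of only $1\pm O(\kappa^2)$. A quarter turn therefore takes a factor $2^{O(1/\sqrt\eps)}$ in rank. Throughout the paper we write
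\[
q=\lceil24/\sqrt\eps\,\rceil,\qquad\Lambda=2^q .
\]

\begin{lemma}\label{lem:split}
For all integers $K,L\ge1$ there is a map $x\mapsto(x^{(0)},\dots,x^{(L)})$ from $\R^d$ to $(\R^d)^{L+1}$, called the \emph{$(K,L)$-split}, such that for all $x,y\in\R^d$:
\begin{enumerate}
\item[(i)] $\sum_\ell\|x^{(\ell)}-y^{(\ell)}\|^2\in(1\pm\eps)\|x-y\|^2$.
\item[(ii)] If $\ell<L$, then $\|x^{(\ell)}\|_0\le K\Lambda^{\ell+1}$.
\item[(iii)] If $\ell\ge1$, then $\|x^{(\ell)}\|_\infty\le\|x\|/\sqrt K$, and $x^{(\ell)}=0$ unless $\|x\|_0>K\Lambda^{\ell-1}$.
\item[(iv)] All pieces are supported in $\supp(x)$, and each coordinate is non-zero in at most two of them. They can be computed in time $O(\|x\|_0\lg(2+\|x\|_0))$, and for $L=1$ also in time $O(\|x\|_0+K\Lambda\lg(K\Lambda))$.
\end{enumerate}
\end{lemma}

\paragraph{Faster Dimensionality Reduction.}
To prove Theorem~\ref{thm:upper}, we pack $x$ into a vector of length about $\|x\|_0\lg d$ and then apply a fast transform for dense vectors. A first split produces pieces with known bounds on their sparsity. We hash each piece into buckets that receive $O(\lg m)$ non-zeros on average, and compress each bucket with a fixed restricted isometry.

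A linear map would have to make the buckets large enough that they overflow only with probability $1/\mathrm{poly}(n)$, and this would bring back the factor $\lg n$. We instead split a second time inside each bucket. The head always fits in the bucket. The tail is zero unless the bucket is overfull, so we can afford to embed it by a slow method. The packing is then a near-isometry on all of $\R^d$ for \emph{every} choice of the hash functions. Bad luck in hashing costs time but not accuracy, and an overflow probability of $1/m$ is small enough.

\paragraph{A Lower Bound for All Algorithms.}
Consider inputs with $k$ non-zeros of rapidly decreasing sizes $t_1\gg\dots\gg t_k$. Moving the $j$'th non-zero to a different position must move the output by about $t_j$. For rational functions, we show that this forces a change in the $j$'th column of the Jacobian. The algorithm thus has $d^{\Omega(k)}$ well-separated Jacobians. On the other hand, $T$ operations can produce only $(Tkm)^{O(T)}$ such matrices.

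\paragraph{Constant Time per Non-Zero.}
For Theorem~\ref{thm:constant} we split once. The head has few entries, so a dense matrix embeds it cheaply. The tail is flat, so one non-zero per column suffices for it. For Theorem~\ref{thm:threshold} we show that a faster rotation is impossible: doubling the sparsity of the input moves a typical column by only $O(\sqrt\eps)$.

\section{Embedding Time Upper Bound}\label{sec:upper}
In this section we prove Lemma~\ref{lem:split} and then Theorem~\ref{thm:upper}. The rank of a coordinate is a discontinuous function of $x$, so we begin with a substitute for it.

\begin{definition}
The \emph{soft rank} of $j\in\supp(x)$ is $N_j(x)=\sum_{i=1}^d\min\{1,x_i^2/x_j^2\}$.
\end{definition}

It is immediate that
\begin{equation}\label{eq:rank}
|\{i:|x_i|\ge|x_j|\}|\le N_j(x)\le\min\{\|x\|_0,\ \|x\|^2/x_j^2\}.
\end{equation}
We will need the following weighted form of Hardy's inequality~\cite{HLP52}. A proof is included in Appendix~\ref{app:hardy}.

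\begin{observation}\label{obs:hardy}
For positive $p_1,\dots,p_u$ and real $a_1,\dots,a_u$,
\[
\sum_jp_j\left(\frac{\sum_{i\le j}p_ia_i}{\sum_{i\le j}p_i}\right)^2\le4\sum_jp_ja_j^2 .
\]
\end{observation}

\begin{lemma}\label{lem:soft}
For all $x,y\in\R^d$,
\[
\sum_{j\in\supp(x)\cap\supp(y)}|x_jy_j|\,\ln^2\frac{N_j(x)}{N_j(y)}\le36\|x-y\|^2 .
\]
\end{lemma}

\begin{proof}
Taking absolute values of all entries leaves the left side unchanged and does not increase the right side, so assume $x,y\ge0$. Let $S=\supp(x)\cap\supp(y)$, $z=x-y$ and $v=v(\tau)=y+\tau z$ for $\tau\in[0,1]$. For $j\in S$, the function $\tau\mapsto N_j(v)$ is continuous and piecewise smooth. Put $g_j=v_j\frac{d}{d\tau}\ln N_j(v)$.

Fix $\tau\in(0,1)$ outside the finitely many times at which two distinct functions $v_i(\cdot)$ meet. For $j\in S$,
\[
\frac{d}{d\tau}N_j(v)=\sum_{i:v_i<v_j}\left(\frac{2v_iz_i}{v_j^2}-\frac{2v_i^2z_j}{v_j^3}\right).
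\]
Number the support of $v$ so that $0<v_1\le v_2\le\cdots$. Then $v_j^2N_j(v)\ge\sum_{i\le j}v_i^2$, and hence
\[
|g_j|\le2v_j\,\frac{\sum_{i\le j}v_i|z_i|}{\sum_{i\le j}v_i^2}+2|z_j| .
\]
Observation~\ref{obs:hardy} with $p_i=v_i^2$ and $a_i=|z_i|/v_i$ gives $(\sum_{j\in S}g_j^2)^{1/2}\le4\|z\|+2\|z\|=6\|z\|$.

Now return to the original numbering. Since $\int_0^1v_j^{-2}\,d\tau=1/(x_jy_j)$, Cauchy-Schwarz gives
\[
x_jy_j\ln^2\frac{N_j(x)}{N_j(y)}=x_jy_j\left(\int_0^1\frac{g_j}{v_j}\,d\tau\right)^2\le\int_0^1g_j^2\,d\tau .
\]
Summing over $j\in S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We use piecewise rational versions of the logarithm and of the circle, so that only arithmetic operations and comparisons are needed. Let $\lambda:(0,\infty)\to\R$ vanish on $(0,1]$, satisfy $\lambda(2^a)=a$ for all integers $a\ge0$, and be linear on each $[2^a,2^{a+1}]$. Since $0\le t\lambda'(t)\le2$, we have $|\lambda(t)-\lambda(t')|\le2|\ln(t/t')|$. Let $b_0,\dots,b_L$ be the standard basis of $\R^{L+1}$, and define $\gamma:[0,L]\to\R^{L+1}$ by
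\[
\gamma(\ell+u)=\frac{1-u^2}{1+u^2}\,b_\ell+\frac{2u}{1+u^2}\,b_{\ell+1},\qquad\ell\in\{0,\dots,L-1\},\ u\in[0,1].
\]
This is a continuous curve of unit vectors with speed at most $2$. Its coordinate $\gamma_\ell(\theta)$ vanishes unless $|\theta-\ell|<1$. For $j\in\supp(x)$, set
\[
\theta_j(x)=\min\left\{L,\ \frac{\lambda(N_j(x)/K)}{q}\right\},\qquad x^{(\ell)}_j=x_j\,\gamma_\ell(\theta_j(x)),
\]
and set $x_j^{(\ell)}=0$ for all other $j$.

For unit vectors $\omega,\omega'$ and reals $a,a'$, we have $\|a\omega-a'\omega'\|^2=(a-a')^2+aa'\|\omega-\omega'\|^2$. Also, $\|\gamma(\theta_j(x))-\gamma(\theta_j(y))\|\le(4/q)|\ln(N_j(x)/N_j(y))|$. By Lemma~\ref{lem:soft},
\[
\left|\sum_\ell\|x^{(\ell)}-y^{(\ell)}\|^2-\|x-y\|^2\right|\le\frac{16\cdot36}{q^2}\|x-y\|^2\le\eps\|x-y\|^2 ,
\]
which is (i).

If $\ell<L$ and $x_j^{(\ell)}\ne0$, then $\theta_j<\ell+1\le L$, so $N_j<K\Lambda^{\ell+1}$. Applying the lower bound in~\eqref{eq:rank} to the such $j$ with the smallest $|x_j|$ gives (ii). If $\ell\ge1$ and $x_j^{(\ell)}\ne0$, then $\theta_j>\ell-1$, so $N_j>K\Lambda^{\ell-1}$. The upper bounds in~\eqref{eq:rank} now give (iii).

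For (iv), the claims about supports hold by construction. Sort the non-zeros by decreasing magnitude. The soft ranks are obtained from suffix sums of squares. They are non-decreasing in this order, so a single scan finds the piece of $\lambda$ and of $\gamma$ for each of them. If $L=1$, then every coordinate outside the $K\Lambda$ largest has $\theta_j=1$. It then suffices to select these largest coordinates in linear time, sort them, and sum the squares of the others.
\end{proof}

We use the following known linear maps. A random linear map $\Phi$ is \emph{accurate} if $\|\Phi z\|^2\in(1\pm\eps)\|z\|^2$ with probability at least $1-n^{-5}$ for each fixed $z$.

\begin{theorem}\label{thm:known}
There is $m=\Theta(\eps^{-2}\lg n)$ such that the following hold for all $D\ge2$.
\begin{enumerate}
\item[(a)] An $m\times D$ matrix with independent $\mathcal N(0,1/m)$ entries is accurate \cite{JL84,FR13}.
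\item[(b)] There is an accurate map $\R^D\to\R^m$ that is applied in time $O(D\lg m+m^3)$ \cite{AL09}.
\item[(c)] There is an accurate map $\R^D\to\R^{m'}$ with $m'=O(m\lg^4D)$ that is applied in time $O(D\lg D+m')$ \cite{RV08,KW11}.
\item[(d)] For every $k$ there is a matrix $R$ with $O(\eps^{-2}k\lg D)$ rows such that $\|Rz\|^2\in(1\pm\eps)\|z\|^2$ for all $z\in\R^D$ with $\|z\|_0\le k$ \cite[Chapter 9]{FR13}.
\end{enumerate}
\end{theorem}
For (b), Ailon and Liberty give time $O(D\lg m)$ when $D\ge m^{5/2}$, and shorter vectors are padded with zeros.

We now prove Theorem~\ref{thm:upper}. It is enough to construct an $O(\eps)$-embedding. If $m\ge d$ we use the identity, and if $\Lambda\ge m$ the matrix in (a) is fast enough. So assume $\Lambda\le m\le d$. Let $c=\lceil\lg m\rceil$, and let $L\ge1$ be minimal with $\Lambda^L\ge d$. Fix a matrix $R$ as in (d) with $D=d$ and $k=12c\Lambda$, and let $r=O(\eps^{-2}c\Lambda\lg d)$ be its number of rows. The map $f$ is defined in four steps.

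\begin{enumerate}
\item Compute the $(c,L)$-split $x^{(0)},\dots,x^{(L)}$ of $x$. Then $\|x^{(\ell)}\|_0\le c\Lambda^{\ell+1}$ for every $\ell$. This follows from (ii) for $\ell<L$, and from the choice of $L$ for $\ell=L$.
\item Let $h_\ell:[d]\to[\Lambda^{\ell+1}]$ be a uniformly random function. For every bucket $b\in[\Lambda^{\ell+1}]$, zero out the entries of $x^{(\ell)}$ outside $h_\ell^{-1}(b)$, and let $(u^{\ell,b},v^{\ell,b})$ be the $(6c,1)$-split of the resulting vector. We call these the head and the tail of the bucket.
\item Let $U_\ell(x)=(Ru^{\ell,b})_b\in\R^{D_\ell}$, where $D_\ell=r\Lambda^{\ell+1}$. Let $V(x)=(\sum_bv^{\ell,b})_\ell\in\R^{(L+1)d}$.
\item Let $\Phi_0,\dots,\Phi_L,\Phi$ be maps as in (b), and let $G$ be a matrix as in (a), all independent of each other and of the $h_\ell$. Output
\[
f(x)=\Phi\big(\Phi_0U_0(x),\dots,\Phi_LU_L(x),\,GV(x)\big).
\]
\end{enumerate}

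\begin{claim}\label{c:correct}
For every set $X$ of $n$ points, $f$ is an $O(\eps)$-embedding of $X$ with probability at least $1-1/n$.
\end{claim}

\begin{proof}
Fix any functions $h_0,\dots,h_L$. By (i), Step 1 changes squared distances by a factor in $1\pm\eps$. Dividing the coordinates among buckets preserves them exactly, and splitting every bucket changes them by another such factor. By (ii), the difference of two heads has at most $12c\Lambda$ non-zeros, so $R$ preserves its squared norm to within $1\pm\eps$. The tails of different buckets of one level are supported on disjoint sets of coordinates, so adding them loses nothing. Thus for all $x,y\in\R^d$,
\[
\sum_\ell\|U_\ell(x)-U_\ell(y)\|^2+\|V(x)-V(y)\|^2\in(1\pm O(\eps))\|x-y\|^2 .
\]
For each pair in $X$, Step 4 applies $L+3$ accurate linear maps, each to a difference vector that is independent of that map. All of these succeed except with probability $\binom n2(L+3)n^{-5}\le1/n$.
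\end{proof}

\begin{claim}\label{c:overflow}
For every $x\in\R^d$, we have $\mathbb E[\|V(x)\|_0]\le2\|x\|_0/m$.
\end{claim}

\begin{proof}
By (iv), there are at most $2\|x\|_0$ pairs $(\ell,j)$ with $j\in\supp(x^{(\ell)})$, and these pairs do not depend on the hash functions. By (iii), such a pair gives a non-zero of $V(x)$ only if at least $6c$ other non-zeros of $x^{(\ell)}$ land in the bucket of $j$. With $B=\Lambda^{\ell+1}$, this has probability at most
\[
\binom{cB}{6c}B^{-6c}\le(e/6)^{6c}\le1/m .\qedhere
\]
\end{proof}

It remains to bound the time. We skip all empty levels and buckets. By (iv), Steps 1 and 2 take time $O(\|x\|_0\lg d)$. The heads have at most $2\|x\|_0$ non-zeros in total, so the multiplications by $R$ take time
\[
O(r\|x\|_0)=2^{O(1/\sqrt\eps)}\|x\|_0\lg d\lg m .
\]
By (iii), a level $\ell\ge1$ is non-empty only if $\Lambda^{\ell-1}<\|x\|_0/c$. Summing a geometric series gives
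\begin{equation}\label{eq:length}
\sum_{\ell:\,x^{(\ell)}\ne0}D_\ell\le r\left(\Lambda+2\Lambda^2\|x\|_0/c\right)=2^{O(1/\sqrt\eps)}(\|x\|_0+\lg m)\lg d .
\end{equation}
Writing down these vectors $U_\ell(x)$ and applying the maps $\Phi_\ell$ costs $O(\lg m)$ times~\eqref{eq:length}, plus $O(Lm^3)$. By Claim~\ref{c:overflow}, computing $GV(x)$ takes expected time $O(\|x\|_0+m)$. Finally, $\Phi$ takes time $O(Lm\lg m+m^3)$. Since $L=O(\lg d)$, this proves the first bound of Theorem~\ref{thm:upper}.

For the second bound, take $\Phi_0,\dots,\Phi_L,\Phi$ from (c) instead of (b). Since $\Lambda\le m\le d$, all their input dimensions are $d^{O(1)}$, so $m'=O(m\lg^4d)$. The maps $\Phi_\ell$ now cost $O(\lg d)$ times~\eqref{eq:length}, plus $O(Lm')$, and $\Phi$ costs $O(m'\lg^2d)$. The other costs are unchanged, and $\lg m\le\lg d$. This completes the proof of Theorem~\ref{thm:upper}.

\section{Embedding Time Lower Bound}\label{sec:lower}
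In this section we prove Theorem~\ref{thm:lower}. We first define the model.

A deterministic algebraic algorithm has one computation tree for each possible support, and the inputs of that tree are the non-zero entries of $x$. A \emph{value} is an input, a real constant, or the result of an earlier node. Each internal node either applies one of $+,-,\times,/$ to two values, never dividing by zero, or branches on the sign of a value. Each leaf names $m$ values as the output. The cost on $x$ is the depth of the leaf reached, plus $m$ for writing the output. A randomized algorithm is a distribution over deterministic algorithms whose trees have depth at most some finite $H$. The size of $H$ plays no role in the bound.

Assume that~\eqref{eq:weak} holds as stated, and that the expected cost is at most $T$ on every input with $k$ non-zeros. Let $B=2^{H+1}$. Every value on a path is a ratio of two polynomials of degree at most $2^H$ in the inputs. The difference of two such functions is a ratio of polynomials of degree at most $B$. Let $W=B+2$, and consider the curve
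\[
t=t(\rho)=(t_1,\dots,t_k),\qquad t_j=\rho^{W^j}.
\]
All limits in this section are taken as $\rho\to0^+$.

\begin{lemma}\label{lem:derivative}
Let $P$ and $Q\not\equiv0$ be polynomials of degree at most $B$ in $k$ variables, and let $\Delta=P/Q$. Then $|Q(t)|=\Omega(\rho^{BW^k})$. Moreover, if $\Delta(t)/t_j$ tends to a finite limit $a$, then so does $(\partial_j\Delta)(t)$, with the same limit $a$.
\end{lemma}

We prove the lemma at the end of the section.

Let $Z_1,\dots,Z_k\subseteq[d]$ be disjoint sets of size $g=\lfloor d/(3k)\rfloor$, and fix an element $z_j$ of each $Z_j$. For $I=(i_1,\dots,i_k)\in Z_1\times\dots\times Z_k$, let $x_I=\sum_jt_je_{i_j}$. For $i\in Z_j$, let
\[
I[j,i]=(i_1,\dots,i_{j-1},i,z_{j+1},\dots,z_k).
\]
With $h=\rho^{4BW^k}$, the hard set for $I$ is
\[
X_I(\rho)=\{x_I\}\cup\{x_I+he_{i_j}:j\in[k]\}\cup\{x_{I[j,i]}:j\in[k],\ i\in Z_j\}.
\]
It has at most $1+k+kg\le n$ points.

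Consider a deterministic algorithm running on $x_I$. Every value it tests is a rational function of $\rho$, and so has a constant sign for small $\rho$. By induction on the depth, $x_I$ follows one fixed path for all small $\rho$. Call it the \emph{limit path} of $I$. Let $F_I$ be the vector of $m$ rational functions of the inputs computed on this path, and let $J_I(\rho)\in\R^{m\times k}$ be the Jacobian of $F_I$ at $t(\rho)$.

We say that $I$ is \emph{good} if its limit path has cost at most $4T$, and~\eqref{eq:weak} holds on $X_I(1/\nu)$ for infinitely many integers $\nu$. By Fatou's lemma, the limit path has expected cost at most $T$. The first condition therefore fails with probability at most $1/4$. The second condition asks that infinitely many events occur, out of a sequence of events that each have probability at least $1/2$. It thus has probability at least $1/2$. By averaging, we can fix a deterministic algorithm for which at least $g^k/4$ sequences $I$ are good.

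\begin{claim}\label{c:separated}
For all sufficiently small $\rho$, the matrices $J_I(\rho)$ with $I$ good have all entries in $[-3,3]$, and any two of them differ by more than $\eta=1/(2\sqrt m)$ in some entry.
\end{claim}

\begin{proof}
We repeatedly use the fact that a rational function of $\rho$ that is bounded along a sequence tending to $0$ has a finite limit.

Let $I$ be good. By Lemma~\ref{lem:derivative}, every numerator or denominator on the limit path that is not identically zero has magnitude $\Omega(\rho^{BW^k})$ at $t$. It changes by $O(h)$ when $t_j$ grows by at most $h$. Hence $x_I+he_{i_j}$ follows the same path. The second derivatives of $F_I$ are $O(\rho^{-3BW^k})$ on the segment between the two inputs, so
\[
\frac{f(x_I+he_{i_j})-f(x_I)}{h}=(\partial_jF_I)(t)+o(1).
\]
By~\eqref{eq:weak}, every column of $J_I(\rho)$ therefore tends to a vector of norm at most $2$.

Now let $I\ne I'$ be good, and let $j$ be the first position at which they differ. Put $E=I[j,i_j]$ and $E'=I[j,i_j']=I'[j,i_j']$. Then
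\[
\|x_I-x_E\|=o(t_j),\qquad\|x_E-x_{E'}\|=\sqrt2\,t_j,\qquad\|x_{E'}-x_{I'}\|=o(t_j).
\]
The first two pairs lie in $X_I(\rho)$, and the third lies in $X_{I'}(\rho)$. By~\eqref{eq:weak}, the functions $(F_I-F_E)/t_j$ and $(F_{E'}-F_{I'})/t_j$ tend to $0$ along the curve, while $(F_E-F_{E'})/t_j$ tends to a vector $a$ with $\|a\|\ge1/\sqrt2$. Thus $(F_I-F_{I'})/t_j\to a$. By Lemma~\ref{lem:derivative}, the $j$'th column of $J_I(\rho)-J_{I'}(\rho)$ tends to $a$ as well. Some entry of $a$ has magnitude at least $1/\sqrt{2m}>\eta$. There are only finitely many sequences $I$, so the claim follows.
\end{proof}

Fix such a $\rho$. We now count the Jacobians. Let $T'=\lfloor4T\rfloor\ge m$, and pad every good limit path with unused operations until it has exactly $T'$ arithmetic nodes. Its \emph{wiring} records, for each operand and each output, which input or earlier node it refers to, or else that it is a constant. There are at most $(T'+k+1)^{3T'}$ wirings.

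Each arithmetic node has one partial derivative with respect to each of its two operands. By the chain rule, every entry of $J_I(\rho)$ is a polynomial of degree at most $T'$ in these $2T'$ numbers. This polynomial depends only on the wiring. Subtract every multiple of $\eta$ in $[-3,3]$ from each of the $km$ polynomials. This gives $N=O(km^{3/2})$ polynomials. By Claim~\ref{c:separated}, different good sequences with the same wiring give them different sign patterns.

By Warren's theorem~\cite{War68,PR93}, $N$ real polynomials of degree at most $D$ in $v$ variables have at most $(O(DN))^v$ sign patterns in $\{-,0,+\}^N$. We conclude that
\[
g^k/4\le(2Tkm)^{O(T)} .
\]
Since $g\ge\lfloor\sqrt d/3\rfloor$, this says that $T\lg(2Tkm)=\Omega(k\lg d)$. If $T\le km$, the theorem follows. Otherwise, note that~\eqref{eq:weak} for $X=\{e_1,\dots,e_d\}$ and a comparison of volumes give $d\le9^m$. So $T>km=\Omega(k\lg d)$. This completes the proof of Theorem~\ref{thm:lower}.

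\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
If $\mu\in\mathbb Z^k$ is non-zero and all $|\mu_i|<W$, then $\sum_i\mu_iW^i\ne0$, as one sees by considering the first non-zero entry modulo $W$. Distinct monomials of degree at most $B$ thus become distinct powers of $\rho$. So $Q$ has a single dominant monomial $c_Qt^\beta$, and
\[
Q(t)=(1+o(1))c_Qt^\beta,\qquad t_j(\partial_jQ)(t)=(\beta_j+o(1))c_Qt^\beta .
\]
Since $t^\beta\ge\rho^{BW^k}$, the first statement follows. The second is trivial if $P\equiv0$. Otherwise, let $c_Pt^\alpha$ be the dominant monomial of $P$, and let $\mu=\alpha-\beta$. Then
\[
\Delta(t)=(1+o(1))\frac{c_P}{c_Q}\,t^\mu,\qquad(\partial_j\Delta)(t)=(\mu_j+o(1))\frac{\Delta(t)}{t_j}.
\]
If $a=0$, we are done. If $a\ne0$, then $\sum_i\mu_iW^i=W^j$. All entries of $\mu-e_j$ have magnitude at most $B+1<W$, so $\mu=e_j$. In particular $\mu_j=1$, as required.
\end{proof}

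\section{Constant Time per Non-Zero}\label{sec:constant}
In this section we prove Theorems~\ref{thm:constant} and~\ref{thm:threshold}. A \emph{feature hashing matrix} has independent columns, each containing a single uniform sign in a uniformly random row. Such matrices are known to embed flat vectors well~\cite{WDLSA09,DKS10,FKL18}. We use this fact in the following form, which is proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
There is a constant $C$ such that the following holds. If $A$ is a feature hashing matrix with $m\ge C\eps^{-2}\lg n$ rows, then for each fixed $w$, with probability at least $1-n^{-3}$,
\[
\big|\,\|Aw\|-\|w\|\,\big|\le\eps\|w\|+C\lg(nm)\|w\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $A$ be as in Lemma~\ref{lem:hash} and let $G$ be as in Theorem~\ref{thm:known}(a), both with $m=\Theta(\eps^{-2}\lg n)$ rows. Let $K=\lceil(C\lg(nm)/\delta)^2\rceil$, let $(x^{(0)},x^{(1)})$ be the $(K,1)$-split of $x$, and define
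\[
f(x)=\left(Gx^{(0)},\,Ax^{(1)}\right)\in\R^{2m}.
\]
The soft rank $N_j(x)$ depends only on $|x_j|$ and $x^*$, and does not change when $x$ is scaled. So $f$ is magnitude-adaptive and satisfies $f(tx)=tf(x)$.

By Lemma~\ref{lem:split}(ii) and (iv), the running time is
\[
O\left(\|x\|_0+K\Lambda\lg(K\Lambda)+K\Lambda m\right)=O(\|x\|_0)+2^{O(1/\sqrt\eps)}(\delta^{-1}\lg n)^3 .
\]

For $x,y\in X$, let $u=x^{(0)}-y^{(0)}$ and $w=x^{(1)}-y^{(1)}$. By (iii), $\|w\|_\infty\le(\|x\|+\|y\|)/\sqrt K$. Except with probability $\binom n2(n^{-5}+n^{-3})\le1/n$, all pairs therefore satisfy
\[
\big|\,\|Gu\|-\|u\|\,\big|\le\eps\|u\|,\qquad\big|\,\|Aw\|-\|w\|\,\big|\le\eps\|w\|+\delta(\|x\|+\|y\|).
\]
By the triangle inequality in $\R^2$, the distance $\|f(x)-f(y)\|$ then differs from $(\|u\|^2+\|w\|^2)^{1/2}$ by at most the sum of these two errors. By (i), $(\|u\|^2+\|w\|^2)^{1/2}\in(1\pm\eps)\|x-y\|$. Rescaling $\eps$ by a constant completes the proof.
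\end{proof}

In particular, suppose that $x$ has $k\ge K\Lambda$ non-zeros of equal magnitude. Then the work on $x$ is exactly $k$. For $\delta=\Theta(\eps)$, this happens once $k\ge2^{O(1/\sqrt\eps)}\lg^2n$. We now show that the dependence on $\eps$ in this threshold cannot be improved.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $r=\lg k$. For $0\le u\le r$, consider the $d\times d$ block diagonal matrix whose blocks are normalized Sylvester-Hadamard matrices of order $2^u$. Its columns form an orthonormal basis $\mathcal B_u$. Each vector in $\mathcal B_u$ has $2^u$ non-zeros of magnitude $2^{-u/2}$. For $u\ge1$, it has the form $(w'\pm w'')/\sqrt2$ with $w',w''\in\mathcal B_{u-1}$. Let $X=\{0\}\cup\mathcal B_0\cup\dots\cup\mathcal B_r$. Distinct points of $X$ have inner product at most $1/\sqrt2$, so their distance is at least $\sqrt{2-\sqrt2}>3/4$.

Let $f$ be a magnitude-adaptive $\eps$-embedding of $X$. On $\mathcal B_u$, it acts as a matrix $A_u$, whose columns are the vectors $a(j,|x_j|,x^*)$. Since $f(0)=0$, polarization shows that $f$ preserves inner products in $X$ to within $3\eps$. For $w=(w'\pm w'')/\sqrt2\in\mathcal B_u$, expanding the square gives
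\[
\|(A_u-A_{u-1})w\|^2=\left\|f(w)-\frac{f(w')\pm f(w'')}{\sqrt2}\right\|^2\le3\eps(1+\sqrt2)^2\le18\eps .
\]
Summing over $w\in\mathcal B_u$ gives $\|A_u-A_{u-1}\|_F^2\le18\eps d$. For small enough $c_0$, it follows that
\[
\|A_r-A_0\|_F^2\le18\eps r^2d\le d/64 .
\]

Let $s$ be the average number of non-zeros in a column of $A_r$. The average work on $\mathcal B_r$ is $ks$, so it suffices to bound $s$ from below. At least $d/2$ columns of $A_r$ have at most $s'=\lfloor2s\rfloor$ non-zeros. At most $d/4$ columns of $A_r-A_0$ have norm above $1/4$. Hence at least $d/4$ columns of $A_0$ have squared norm at least $1-\eps-1/16\ge1/2$ on their $s'$ largest entries. In particular, $s'\ge1$.

We finish with the pigeonhole argument of~\cite{NN13}, using nets as in~\cite{HKLNS23}. Let $t=\lceil24\eps s'\rceil\le s'$. We may assume $t\le m$, as the bound on $t$ below holds a fortiori if we replace $t$ by $\min\{t,m\}$. Each of the $d/4$ columns has squared norm at least $12\eps$ on the set $S$ of its $t$ largest entries. Classify the columns by $S$, and by the point of a $1/2$-net of the unit sphere of $\R^S$ that is closest to their normalized restriction to $S$. There are at most $(5m)^t$ classes.

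For two columns in one class, the normalized restrictions are at distance at most $1$. The restrictions themselves thus have inner product at least $6\eps$. The full columns have inner product at most $3\eps$, so their parts outside $S$ have inner product at most $-3\eps$. Consider the squared norm of the sum of these parts over a class of size $N$. It gives $0\le2N-3\eps N(N-1)$, so $N\le1/\eps$.

We conclude that $d/4\le(5m)^t/\eps$. By the assumptions on $\eps$ and $m$, this implies both $t\ge2$ and $t=\Omega(\lg d/\lg m)$. Hence $24\eps s'\ge t-1\ge t/2$, and $s=\Omega(\eps^{-1}\lg d/\lg m)$.
\end{proof}

\appendix

\section{Proof of Observation~\ref{obs:hardy}}\label{app:hardy}
Let $P_j=\sum_{i\le j}p_i$ and $\alpha_j=P_j^{-1}\sum_{i\le j}p_ia_i$, with $P_0=\alpha_0=0$. We have $p_ja_j=P_j\alpha_j-P_{j-1}\alpha_{j-1}$ and $2\alpha_j\alpha_{j-1}\le\alpha_j^2+\alpha_{j-1}^2$. Hence
\[
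p_j\alpha_j^2-2p_ja_j\alpha_j\le P_{j-1}\alpha_{j-1}^2-P_j\alpha_j^2 .
\]
The right side telescopes to a non-positive number. By Cauchy-Schwarz,
\[
\sum_jp_j\alpha_j^2\le2\sum_jp_ja_j\alpha_j\le2\Big(\sum_jp_ja_j^2\Big)^{1/2}\Big(\sum_jp_j\alpha_j^2\Big)^{1/2},
\]
and the observation follows. \qed

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Assume $w\ne0$, and let $\nu=\|w\|_\infty$ and $p=\ln(3n^3)$. Let $w_b$ be the restriction of $w$ to the columns whose non-zero is in row $b$. Since $e^t-1\le2t$ on $[0,1]$,
\[
\mathbb E\left[\exp(\|w_b\|^2/\nu^2)\right]=\prod_j\left(1+\frac{e^{w_j^2/\nu^2}-1}{m}\right)\le\exp\left(\frac{2\|w\|^2}{m\nu^2}\right).
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-p}$ every row $b$ satisfies
\[
\|w_b\|^2\le Y:=2\|w\|^2/m+\nu^2(p+\ln m).
\]

Condition on such a choice of rows, and let $\sigma$ be the vector of signs. Then $\|Aw\|^2-\|w\|^2=\sigma^\top M\sigma$, where $M$ is block diagonal and its blocks are the matrices $w_bw_b^\top$ with their diagonals set to zero. The operator norm of $M$ is at most $Y$, and $\|M\|_F^2\le\sum_b\|w_b\|^4\le Y\|w\|^2$. Let $E=\sqrt{pY}$. By the Hanson-Wright inequality~\cite{RV13}, with probability at least $1-2e^{-p}$,
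\[
\big|\,\|Aw\|^2-\|w\|^2\,\big|=O\left(\sqrt p\,\|M\|_F+p\|M\|\right)=O(E\|w\|+E^2).
\]
This implies $|\,\|Aw\|-\|w\|\,|=O(E)$. Indeed, if $\|w\|\ge E$ we divide by $\|w\|$, and otherwise we use $|a-b|\le\sqrt{|a^2-b^2|}$ for $a,b\ge0$. Finally, $E\le\sqrt{2p/m}\,\|w\|+(p+\ln m)\nu$, which proves the lemma for large enough $C$. \qed

\end{document}
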